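# On the calculus of generalized differentials with respect to a convex set and its relation to nonexpansive retracts

Claude

*Autonomous unpublished manuscript*

**Abstract.** Normal cones, coderivatives and subdifferentials with respect to a closed convex set $C$ describe stability and optimality at boundary points. We determine when they have an exact calculus in a reflexive Banach space with a Fréchet smooth norm. The sum rule for locally Lipschitz functions, with no normal cone term, holds at all points of $C$ if and only if $C$ is a nonexpansive retract of the space. The same condition characterizes the Fritz John rule without a normal cone term. It also characterizes the existence of any subdifferential on $C$ that is consistent on linear functions, is bounded by the Lipschitz modulus, and obeys the Fermat and sum rules. On a nonexpansive retract, the limiting subdifferential with respect to $C$ is the smallest robust subdifferential of this kind. It follows that the sum rule holds on all closed convex sets exactly when the space is a Hilbert space or has dimension at most two. In contrast, a coderivative chain rule holds for all closed convex sets, under inner semicontinuity and the relative Aubin property of the outer mapping.

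## 1 Introduction

The limiting coderivative owes its place in stability theory to two facts. It characterizes the Aubin property of a multifunction and its exact constant, and it can be estimated from the data of a problem by exact sum and chain rules [13, 16]. At a boundary point of the domain the Aubin property fails for a trivial reason. The appropriate notion there is the Aubin property with respect to a set $C$ [16, Definition 9.36].

For closed convex $C$, the first fact has been recovered in three ways. Meng, Li, Yao and Yang [12] project normals onto the tangent cone of $C$. Qin, Thinh and Yao [15] keep only the proximal normals that point into $C$. They obtain a normal cone $N_C$, a coderivative $D^*_C$ and a subdifferential $\partial_C$ in Euclidean spaces, together with the optimality condition $0\in\partial_Cf(\bar x)$. Mordukhovich, Wu and Yang [14] work in reflexive spaces and keep the $\varepsilon$-normals that lie in the image of the tangent cone under the duality mapping. The last two constructions agree in Euclidean spaces (Proposition 1).

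The second fact is less well understood. The rules for the projectional coderivative in [19] involve projections, and those for $D^*_C$ in [18] require additional qualification conditions. Sum and chain rules are derived in [14] from a relative extremal principle, and related calculus and mean value theorems appear in [17]. The basic rule that one would like to have is

$$\partial_C(f_1+f_2)(x)\subset\partial_Cf_1(x)+\partial_Cf_2(x)\tag{1}$$

for all functions that are locally Lipschitz on $C$. The classical sum rule splits a subgradient into two parts, but it does not make these parts point into $C$. This raises the question: *for which sets is (1) true, and where it fails, could another definition do better?*

We answer this question for closed convex sets in reflexive spaces with Fréchet smooth norm. Our main result, Theorem 11, says that the following are equivalent:

- $C$ is the range of a nonexpansive retraction of the whole space;
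- rule (1) holds everywhere on $C$ for locally Lipschitz functions;
- Lipschitz programs on $C$ satisfy a Fritz John rule with no normal cone term;
- some subdifferential on $C$ is consistent on linear functions, is bounded by the Lipschitz modulus, and obeys the Fermat and sum rules.

In that case $\partial_C$ is the smallest robust subdifferential with these properties. Thus the constructions of [15] have an exact calculus on every closed convex set, and their subdifferential cannot be reduced within this class. On the other hand, (1) fails for linear functions on a half-space of $\ell_p^3$ when $p\ne2$, and no other subdifferential with the listed properties exists there.

The positive rules are proved by decoupling of variables, as in [3], with penalties built only from distances to points of $C$. Special cases of them may overlap with rules in [14, 17, 18], which we do not use. We know of no earlier characterization of the sets on which such rules hold. The minimality argument adapts that of Ioffe [8]. The geometric step is related to work of Bruck [5] and of Beauzamy and Maurey [2] on contractive retractions, and it uses a separation device familiar from Lipschitz extension theory [1].

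Section 3 contains the definitions and a fuzzy sum rule. Sections 4 and 5 develop the calculus and its applications to optimality conditions. Section 6 proves the characterization.

## 2 Preliminaries

All spaces $X,Y,Z$ are real reflexive Banach spaces whose norms are Fréchet differentiable away from the origin. We call such norms *admissible*. Examples are Hilbert spaces, the spaces $L^p$ with $1<p<\infty$, and the renormed reflexive spaces used in [14]. Products carry the admissible norm $(\|x\|^2+\|y\|^2)^{1/2}$. We write $\mathbb B(x,r)$ for a closed ball, $\mathbb B$ for the closed unit ball, and $\rightharpoonup$ for weak convergence.

The *duality mapping* $J:X\to X^*$ is the derivative of $\frac12\|\cdot\|^2$. It is norm continuous and surjective, satisfies $J(\lambda x)=\lambda Jx$ for $\lambda\in\mathbb R$, and acts componentwise on products. We have $\|Jx\|=\|x\|$ and $\langle Jx,x\rangle=\|x\|^2$. Smoothness of the norm gives

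$$\|v\|\le\|x\|\ \text{ and }\ \langle v,x\rangle\ge\|x\|^2\quad\Longrightarrow\quad v=Jx.\tag{2}$$

Throughout, $C\subset X$ and $D\subset Y$ are nonempty closed convex sets. For $x\in C$ put

$$T(x,C):=\operatorname{cl}\operatorname{cone}(C-x),\qquad K_C(x):=J\big(T(x,C)\big),$$

$$N(x,C):=\{n\in X^*\mid\langle n,c-x\rangle\le0\ \ \forall c\in C\}.$$

The cone $K_C(x)$ equals $T(x,C)$ in a Hilbert space, but in general it need not be convex. Note that $K_{C\times Y}(x,y)=K_C(x)\times Y^*$.

**Definition 1.** The set $C$ is a *nonexpansive retract* if there is a mapping $R:X\to C$ with $Rc=c$ for $c\in C$ and $\|Rx-Ru\|\le\|x-u\|$ for $x,u\in X$.

In a Hilbert space the metric projection onto $C$ is such a mapping.

For $f:X\to\mathbb R\cup\{\infty\}$ let $f_C:=f+\delta_C$, where $\delta_C$ is the indicator function. Only the values of $f$ on $C$ will matter. We call $f$ lower semicontinuous (lsc) on $C$ if $f_C$ is lsc. We call it *Lipschitz on $C$ around $x$* if it is finite and Lipschitz on $C\cap\mathbb B(x,r)$ for some $r>0$. The infimum of the Lipschitz constants arising in this way is $\operatorname{lip}_Cf(x)$.

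For $F:X\rightrightarrows Y$, the restriction $F_C$ has graph $\operatorname{gph}F\cap(C\times Y)$. The multifunction $F$ has the *Aubin property with respect to $C$* around $(\bar x,\bar y)\in\operatorname{gph}F_C$, with constant $\kappa$, if there are neighbourhoods $U$ of $\bar x$ and $V$ of $\bar y$ such that

$$F(u)\cap V\subset F(x)+\kappa\|u-x\|\mathbb B\qquad\forall x,u\in C\cap U.$$

For $\varepsilon\ge0$ and $f(x)<\infty$, put

$$\hat\partial_\varepsilon f(x):=\Big\{v\in X^*\ \Big|\ \liminf_{u\to x}\frac{f(u)-f(x)-\langle v,u-x\rangle}{\|u-x\|}\ge-\varepsilon\Big\}.$$

The elements of $\hat\partial_\varepsilon\delta_\Omega(x)$ are the *$\varepsilon$-normals* to $\Omega$ at $x$. The usual limiting subdifferential is denoted by $\partial$.

**Remark 1.** (i) Suppose that $f+g+h$ has a finite local minimum at $x$, that $g$ is Fréchet differentiable at $x$, and that $h$ is $\varepsilon$-Lipschitz. Then $-\nabla g(x)\in\hat\partial_\varepsilon f(x)$.

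(ii) We use Ekeland's principle [7] in the following form. Let $\Theta$ be lsc and bounded below on a complete metric space, let $\Theta(w_0)<\infty$, and let $\sigma>0$. Then some $w$ satisfies $\Theta(w)+\sigma d(w,w_0)\le\Theta(w_0)$ and minimizes $\Theta+\sigma d(\cdot,w)$. We call $w$ a *$\sigma$-Ekeland point of $\Theta$ issued from $w_0$*.

## 3 Normal Cones and Subdifferentials with respect to a Set

We first state the definitions in a form that covers both [14] and [15].

**Definition 2.** For $x\in C$ with $f(x)<\infty$, and for $x\in C\cap\Omega$, respectively, put

$$\hat\partial^\varepsilon_Cf(x):=\hat\partial_\varepsilon f_C(x)\cap K_C(x),\qquad \hat N^\varepsilon_C(x,\Omega):=\hat\partial^\varepsilon_C\delta_\Omega(x).$$

(i) The *limiting subdifferential with respect to $C$*, denoted $\partial_Cf(\bar x)$, consists of the weak limits of sequences $v_k\in\hat\partial_C^{\varepsilon_k}f(x_k)$ with $\varepsilon_k\to0$, $x_k\to\bar x$ and $f(x_k)\to f(\bar x)$.

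(ii) The *limiting normal cone, coderivative and singular subdifferential with respect to $C$* are

$$N_C(\bar x,\Omega):=\partial_C\delta_\Omega(\bar x),$$

$$D^*_CF(\bar x,\bar y)(y^*):=\{x^*\mid(x^*,-y^*)\in N_{C\times Y}((\bar x,\bar y),\operatorname{gph}F)\},$$

$$\partial_C^\infty f(\bar x):=\{v\mid(v,0)\in N_{C\times\mathbb R}((\bar x,f(\bar x)),\operatorname{epi}f)\}.$$

Here $D^*_C$ is the normal contingent coderivative of [14, Definition 2.4] with no constraint in the range space.

**Proposition 1.** (i) *We have $v\in\partial_Cf(\bar x)$ if and only if $(v,-1)\in N_{C\times\mathbb R}((\bar x,f(\bar x)),\operatorname{epi}f)$.*

(ii) *In Euclidean spaces, for closed sets, closed-graph multifunctions and lsc functions, the limiting objects of Definition 2 are those of [15].*

*Proof.* (i) If $v\in\hat\partial_\varepsilon f_C(x)$, then $(v,-1)$ is an $\varepsilon$-normal to $\operatorname{epi}f_C$ at $(x,f(x))$. This gives the "only if" part.

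Conversely, let $(v,-\lambda)$ be an $\varepsilon$-normal to $\operatorname{epi}f_C$ at $(x,r)$, with $\lambda>\varepsilon$. Then $r=f(x)$, since otherwise we could decrease $r$. Let $\sigma>0$, and suppose that

$$f_C(u)<r_u:=f(x)+\langle v/\lambda,u-x\rangle-\sigma\|u-x\|$$

along a sequence $u\to x$. Testing the normal against $(u,r_u)$ gives $\lambda\sigma\le\varepsilon(1+\|v\|/\lambda+\sigma)$. Hence $v/\lambda\in\hat\partial_{\varepsilon'}f_C(x)$ with $\varepsilon'=\varepsilon(1+\|v\|/\lambda)/(\lambda-\varepsilon)$. Since $K_C(x)$ is a cone and weakly convergent sequences are bounded, the "if" part follows by passing to the limit.

(ii) By (i), it suffices to treat the normal cone to a closed set $\Omega$, and we may assume $\Omega\subset C$. In [15] this cone consists of the limits of vectors $(p-x)/t$, where $t>0$, $p\in C$, the point $x$ is nearest to $p$ in $\Omega$, and $x\to\bar x$. Each such vector belongs to $\hat N_C^0(x,\Omega)$.

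Conversely, let $v\in\hat N_C^\varepsilon(x,\Omega)$. Choose $p_t=x+tv+o(t)\in C$ and a point $x_t\in\Omega$ nearest to $p_t$. Then $x_t\to x$ as $t\downarrow0$. From $\|p_t-x_t\|\le\|p_t-x\|$ we get

$$\|x_t-x\|^2\le2\langle p_t-x,x_t-x\rangle\le2t(\varepsilon+o(1))\|x_t-x\|.$$

So $\|(p_t-x_t)/t-v\|\le2\varepsilon+o(1)$, and the two limiting cones coincide. $\square$

**Proposition 2.** *Let $\bar x\in C$.*

(i) *If $f$ has a finite local minimum on $C$ at $\bar x$, then $0\in\partial_Cf(\bar x)$.*

(ii) *For $a\in X^*$, viewed as a linear function, $\partial_Ca(\bar x)\subset a+N(\bar x,C)$.*

(iii) *Let $f$ be $\ell$-Lipschitz on $C$ around $\bar x$. Then $\|v\|\le\ell+\varepsilon$ for $v\in\hat\partial_C^\varepsilon f(x)$ and $x$ near $\bar x$. In particular, $\|v\|\le\operatorname{lip}_Cf(\bar x)$ for $v\in\partial_Cf(\bar x)$. Moreover, if $x_j\to\bar x$, $v_j\in\partial_Cf(x_j)$ and $v_j\rightharpoonup v$, then $v\in\partial_Cf(\bar x)$.*

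(iv) *Let $F$ have the Aubin property with respect to $C$ around $(\bar x,\bar y)$, with constant $\kappa$. If $(x,y)$ is near $(\bar x,\bar y)$ and $(x^*,-y^*)\in\hat N^\varepsilon_{C\times Y}((x,y),\operatorname{gph}F)$, then*

$$\|x^*\|\le\kappa\|y^*\|+\varepsilon(1+\kappa).$$

*Proof.* (i) This holds because $0\in\hat\partial^0_Cf(\bar x)$.

(ii) If $v\in\hat\partial_\varepsilon a_C(x)$ and $c\in C$, moving along the segment $[x,c]$ gives $\langle v-a,c-x\rangle\le\varepsilon\|c-x\|$. Now pass to the limit.

(iii) Write $v=Jt$, where $t=\lim(c_j-x)/\tau_j$ with $c_j\in C$ and $\tau_j\downarrow0$. Testing $v$ at $c_j$ gives $\|t\|^2=\langle v,t\rangle\le(\ell+\varepsilon)\|t\|$. This proves the bounds.

For the last assertion, represent each $v_j$ by a sequence as in Definition 2. After discarding initial terms, these sequences form a bounded subset of a separable reflexive space. The weak topology is metrizable on bounded subsets of that space, so a diagonal sequence converges weakly to $v$.

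(iv) This is [14, Lemma 3.2]. Argue as in (iii) with $x^*=Jt$, testing at $(c_j,y_j)$, where $y_j\in F(c_j)$ and $\|y_j-y\|\le\kappa\|c_j-x\|$. $\square$

The following hypothesis is standard in decoupling arguments; compare [3].

**Definition 3.** Functions $f_1,\dots,f_m$ that are lsc on $C$ are *uniformly lsc on $C$ around $\bar x$* if, for some $\rho>0$, they are bounded below on $C\cap\mathbb B(\bar x,\rho)$ and have the following property. Whenever $x_i^k\in C\cap\mathbb B(\bar x,\rho)$, $\|x_i^k-x_1^k\|\to0$ and $\sum_if_i(x_i^k)$ is bounded, there are, along a subsequence, points $u^k\in C$ with

$$\|u^k-x_1^k\|\to0,\qquad\sum_if_i(u^k)\le\sum_if_i(x_i^k)+o(1).$$

This property passes to the points of $C$ near $\bar x$. It holds if $f_2,\dots,f_m$ are Lipschitz on $C$ around $\bar x$: take $u^k=x_1^k$. It also holds if $\dim X<\infty$: take for $u^k$ a common subsequential limit.

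**Theorem 3** (Fuzzy sum rule). *Let $f_1,\dots,f_m$ be finite at $\bar x\in C$ and uniformly lsc on $C$ around $\bar x$. Let $v\in\hat\partial_C^\varepsilon(f_1+\dots+f_m)(\bar x)$ and $\eta>0$. Then there are $x_i,z\in C\cap\mathbb B(\bar x,\eta)$ with $|f_i(x_i)-f_i(\bar x)|\le\eta$, vectors $v_i\in\hat\partial^\eta_Cf_i(x_i)$, and $n\in N(z,C)$ such that*

$$\|v-v_1-\dots-v_m-n\|\le\varepsilon+\eta.$$

*If $C$ is a nonexpansive retract, one can take $n=0$.*

*Proof.* Put $f:=\sum_if_i$ and $\gamma:=\eta/5$. Since $v\in K_C(\bar x)$ and $J$ is continuous, there are $c\in C$ and $s\ge0$ with $\|sJ(c-\bar x)-v\|\le\gamma$. Define

$$\psi(z):=\tfrac s2\|z-c\|^2+(\varepsilon+3\gamma)\|z-\bar x\|.$$

The first term is convex and has derivative $-sJ(c-\bar x)$ at $\bar x$. Hence, for a sufficiently small $\rho$ as in Definition 3,

$$(f+\psi)(u)\ge(f+\psi)(\bar x)+\gamma\|u-\bar x\|\qquad\forall u\in C\cap\mathbb B(\bar x,2\rho).\tag{3}$$

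On $(C\cap\mathbb B(\bar x,\rho))^m\times C$ consider

$$\Theta_k(x_1,\dots,x_m,z):=\sum_if_i(x_i)+\frac k2\sum_i\|x_i-z\|^2+\psi(z).$$

Let $(x_1^k,\dots,x_m^k,z^k)$ be a $1/k$-Ekeland point issued from $(\bar x,\dots,\bar x)$. Its value is at most $(f+\psi)(\bar x)$. Therefore $\|x_i^k-z^k\|\to0$ and $\sum_if_i(x_i^k)$ is bounded.

Pass to a subsequence and take $u^k$ from Definition 3. As $\psi$ is Lipschitz on bounded sets,

$$(f+\psi)(u^k)\le\sum_if_i(x_i^k)+\psi(z^k)+o(1)\le(f+\psi)(\bar x)+o(1).$$

By (3), $u^k\to\bar x$, so $x_i^k\to\bar x$ and $z^k\to\bar x$. The same inequalities give $\limsup_k\sum_if_i(x_i^k)\le f(\bar x)$. Lower semicontinuity then yields $f_i(x_i^k)\to f_i(\bar x)$ for every $i$.

Put $v_i^k:=kJ(z^k-x_i^k)$. Since $z^k\in C$, we have $v_i^k\in K_C(x_i^k)$. Varying $x_i$ alone and using Remark 1(i), we obtain $v_i^k\in\hat\partial_C^{1/k}f_i(x_i^k)$ for large $k$.

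Varying $z$ alone, we see that $z^k$ minimizes over $C$ the continuous convex function

$$g(z):=\frac k2\sum_i\|z-x_i^k\|^2+\frac s2\|z-c\|^2+(\varepsilon+3\gamma)\|z-\bar x\|+\frac1k\|z-z^k\|.$$

Thus $-n^k\in\partial g(z^k)$ for some $n^k\in N(z^k,C)$, and so

$$\Big\|\sum_iv_i^k-sJ(c-z^k)+n^k\Big\|\le\varepsilon+3\gamma+\frac1k.$$

By continuity of $J$, this gives the required estimate for large $k$.

Finally, let $R$ be a nonexpansive retraction onto $C$. The points $x_i^k,c,\bar x,z^k$ all belong to $C$, so $R$ does not increase the distance to any of them. Hence $g(z)\ge g(Rz)\ge g(z^k)$ for every $z\in X$, and we may take $n^k=0$. $\square$

## 4 Limiting Coderivative with respect to a Set and its Calculus

In the following chain rule both factors are taken with respect to their own sets. Neither set has to be a nonexpansive retract.

**Theorem 4** (Chain rule). *Let $F:X\rightrightarrows Y$ and $G:Y\rightrightarrows Z$ have closed graphs, with $F(C)\subset D$. Put $H:=G\circ F$, and let $\bar x\in C$, $\bar y\in F(\bar x)$, $\bar z\in G(\bar y)$. Assume inner semicontinuity: every sequence $(x_j,z_j)\to(\bar x,\bar z)$ in $\operatorname{gph}H_C$ has a subsequence admitting $y_j\in F(x_j)\cap G^{-1}(z_j)$ with $y_j\to\bar y$. Assume also one of the following:*

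(a) *$G$ has the Aubin property with respect to $D$ around $(\bar y,\bar z)$;*

(b) *the spaces are finite-dimensional, and $y^*=0$ whenever $y^*\in D_D^*G(\bar y,\bar z)(0)$ and $0\in D_C^*F(\bar x,\bar y)(y^*)$.*

*Then, for every $\bar z^*\in Z^*$,*

$$D_C^*H(\bar x,\bar z)(\bar z^*)\subset\bigcup_{y^*\in D^*_DG(\bar y,\bar z)(\bar z^*)}D_C^*F(\bar x,\bar y)(y^*).$$

*Proof.* Call $(x,y,z)$ feasible if $x\in C$, $y\in F(x)$ and $z\in G(y)$. Fix a feasible triple near $(\bar x,\bar y,\bar z)$, a pair $(x^*,-z^*)\in\hat N^\varepsilon_{C\times Z}((x,z),\operatorname{gph}H)$, and $\gamma>0$. Choose $c\in C$ and $s\ge0$ with $\|sJ(c-x)-x^*\|\le\gamma$, and put

$$\psi(x',y',z'):=\tfrac s2\|x'-c\|^2+\langle z^*,z'\rangle+(\varepsilon+3\gamma)(\|x'-x\|+\|z'-z\|)+\gamma\|y'-y\|.$$

As in (3), all feasible triples near $(x,y,z)$ satisfy

$$\psi(x',y',z')\ge\psi(x,y,z)+\gamma(\|x'-x\|+\|y'-y\|+\|z'-z\|).\tag{4}$$

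Consider $\psi(x',y_1,z')+\frac k2\|y_1-y_2\|^2$ on the intersection of $\operatorname{gph}F_C\times\operatorname{gph}G_D$ with a small closed ball about $(x,y,y,z)$. Let $(x^k,y_1^k,y_2^k,z^k)$ be a $1/k$-Ekeland point issued from the centre. Then

$$\|y_1^k-y_2^k\|\to0,\qquad\psi(x^k,y_1^k,z^k)\le\psi(x,y,z).$$

These points converge to the centre. In case (a), since $y_1^k\in D$, there are $\tilde z^k\in G(y_1^k)$ with $\|\tilde z^k-z^k\|\to0$, and (4) applies to $(x^k,y_1^k,\tilde z^k)$. In case (b), every cluster point gives a feasible triple, to which (4) applies.

Put $u^*:=sJ(c-x^k)$ and $y^*:=kJ(y_1^k-y_2^k)$. Then $u^*\in K_C(x^k)$. Also $y^*\in K_D(y_2^k)$, because $y_1^k\in D$. Vary the two pairs of variables separately. For large $k$ and $\varepsilon':=2\varepsilon+7\gamma$, Remark 1(i) gives

$$(u^*,-y^*)\in\hat N^{\varepsilon'}_{C\times Y}((x^k,y_1^k),\operatorname{gph}F),\qquad(y^*,-z^*)\in\hat N^{\varepsilon'}_{D\times Z}((y_2^k,z^k),\operatorname{gph}G),\tag{5}$$

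and we have $\|u^*-x^*\|\le2\gamma$.

Now let $\bar x^*\in D^*_CH(\bar x,\bar z)(\bar z^*)$. Apply this construction along a defining sequence, using the points $y_j$ from the hypothesis and $\gamma_j\to0$. We obtain $u_j^*\rightharpoonup\bar x^*$, $z_j^*\rightharpoonup\bar z^*$ and $y_j^*$ satisfying (5), with $\varepsilon_j'\to0$, at points tending to $(\bar x,\bar y)$ and $(\bar y,\bar z)$.

The sequence $(y_j^*)$ is bounded. In case (a) this follows from Proposition 2(iv). In case (b), dividing (5) by $\|y_j^*\|\to\infty$ along a subsequence would produce a unit vector excluded by the hypothesis. Any weak subsequential limit of $(y_j^*)$ now gives the assertion. $\square$

**Theorem 5** (Sum rule for coderivatives). *Let $C$ be a nonexpansive retract, and let $F_1,F_2:X\rightrightarrows Y$ have closed graphs. Let $\bar x\in C$, $\bar y_i\in F_i(\bar x)$ and $\bar y:=\bar y_1+\bar y_2$. Suppose that every sequence $(x_j,y_j)\to(\bar x,\bar y)$ in $\operatorname{gph}(F_1+F_2)_C$ has a subsequence admitting decompositions $y_j=y_{1j}+y_{2j}$ with $y_{ij}\in F_i(x_j)$ and $y_{ij}\to\bar y_i$. Assume also one of the following:*

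(a) *$F_2$ has the Aubin property with respect to $C$ around $(\bar x,\bar y_2)$;*

(b) *the spaces are finite-dimensional and $D_C^*F_1(\bar x,\bar y_1)(0)\cap\big(-D_C^*F_2(\bar x,\bar y_2)(0)\big)=\{0\}$.*

*Then, for every $y^*\in Y^*$,*

$$D_C^*(F_1+F_2)(\bar x,\bar y)(y^*)\subset D_C^*F_1(\bar x,\bar y_1)(y^*)+D_C^*F_2(\bar x,\bar y_2)(y^*).$$

*Proof.* The set $\tilde C:=C\times Y\times Y$ is a nonexpansive retract. Put

$$\Omega_i:=\{(x,y_1,y_2)\in\tilde C\mid y_i\in F_i(x)\}.$$

The indicators of these sets are uniformly lsc on $\tilde C$ around $(\bar x,\bar y_1,\bar y_2)$. In case (b) this is automatic. In case (a), take $(x,y_1,y_2)\in\Omega_1$ and $(x',y_1',y_2')\in\Omega_2$ near the reference point. Choose $y_2''\in F_2(x)$ with $\|y_2''-y_2'\|\le\kappa\|x-x'\|$. The point $(x,y_1,y_2'')\in\Omega_1\cap\Omega_2$ then serves in Definition 3.

Let $x^*$ belong to the left-hand side, with defining $\varepsilon_j$-normals $(x_j^*,-y_j^*)\rightharpoonup(x^*,-y^*)$ at $(x_j,y_j)$. Along a subsequence,

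$$(x_j^*,-y_j^*,-y_j^*)\in\hat N_{\tilde C}^{2\varepsilon_j}((x_j,y_{1j},y_{2j}),\Omega_1\cap\Omega_2).$$

Apply Theorem 3 with $\eta=1/j$ and $n=0$. The variable $y_2$ is free in $\Omega_1$, so the corresponding component of an $\eta$-normal to $\Omega_1$ has norm at most $\eta$. The same holds for $y_1$ and $\Omega_2$. We thus obtain points $w_{ij}\to(\bar x,\bar y_i)$ and pairs

$$(x_{ij}^*,-y_{ij}^*)\in\hat N_{C\times Y}^{1/j}(w_{ij},\operatorname{gph}F_i),\qquad y_{ij}^*\rightharpoonup y^*,\qquad x_{1j}^*+x_{2j}^*\rightharpoonup x^*.$$

The sequence $(x_{2j}^*)$ is bounded. In case (a) use Proposition 2(iv). In case (b), normalizing an unbounded subsequence would contradict the qualification condition. Hence $(x_{1j}^*)$ is bounded too, and we pass to weak subsequential limits. $\square$

## 5 Limiting Subdifferential with respect to a Set: Calculus and Applications

**Theorem 6** (Sum rule for subdifferentials). *Let $f_1,f_2$ be lsc on $C$ and finite at $\bar x\in C$.*

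(i) *If both functions are Lipschitz on $C$ around $\bar x$, then*

$$\partial_C(f_1+f_2)(\bar x)\subset\partial_Cf_1(\bar x)+\partial_Cf_2(\bar x)+N(\bar x,C).$$

(ii) *Let $C$ be a nonexpansive retract. Suppose that either $f_2$ is Lipschitz on $C$ around $\bar x$, or $\dim X<\infty$ and $\partial_C^\infty f_1(\bar x)\cap(-\partial_C^\infty f_2(\bar x))=\{0\}$. Then*

$$\partial_C(f_1+f_2)(\bar x)\subset\partial_Cf_1(\bar x)+\partial_Cf_2(\bar x).$$

*Proof.* Let $v\in\partial_C(f_1+f_2)(\bar x)$, with defining points $x_j$. Lower semicontinuity and convergence of the sum give $f_i(x_j)\to f_i(\bar x)$. Theorem 3 provides $x_{ij},z_j\to\bar x$ with $f_i(x_{ij})\to f_i(\bar x)$, and

$$v_{ij}\in\hat\partial_C^{1/j}f_i(x_{ij}),\qquad n_j\in N(z_j,C),\qquad v_{1j}+v_{2j}+n_j\rightharpoonup v.$$

In (i), the vectors $v_{ij}$ are bounded by Proposition 2(iii). Hence so are the $n_j$, and their weak subsequential limits lie in $N(\bar x,C)$.

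In (ii), we take $n_j=0$, and it suffices to bound $(v_{2j})$. In the Lipschitz case use Proposition 2(iii). In the other case, suppose that $\|v_{2j}\|\to\infty$ along a subsequence. The vectors $(v_{ij},-1)/\|v_{2j}\|$ are then $o(1)$-normals to $\operatorname{epi}(f_i)_C$ lying in $K_C(x_{ij})\times\mathbb R$. Their limits yield a unit vector in $\partial_C^\infty f_1(\bar x)\cap(-\partial_C^\infty f_2(\bar x))$, a contradiction.

Passing to weak subsequential limits proves both assertions. $\square$

**Corollary 7.** *Let $\dim Y<\infty$, and let $F:C\to D$ and $g:D\to\mathbb R$ be Lipschitz. Then, for $\bar x\in C$,*

$$\partial_C(g\circ F)(\bar x)\subset\bigcup_{y^*\in\partial_Dg(F(\bar x))}\partial_C\langle y^*,F\rangle(\bar x).$$

*Proof.* Apply Theorem 4(a) with $G(y):=[g(y),\infty)$ on $D$, and use Proposition 1(i). It remains to check that $D_C^*F(\bar x,F(\bar x))(y^*)\subset\partial_C\langle y^*,F\rangle(\bar x)$.

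Let $\ell$ be a Lipschitz constant of $F$. If $(x_j^*,-y_j^*)$ is an $\varepsilon_j$-normal to $\operatorname{gph}F$, then $x_j^*$ is an $\varepsilon_j'$-subgradient of $\langle y^*,F\rangle_C$, where $\varepsilon_j'=(1+\ell)\varepsilon_j+\ell\|y_j^*-y^*\|$. Along a defining sequence $\varepsilon_j'\to0$, because $\dim Y<\infty$. $\square$

We next apply the sum rule to the problem

$$\min f_0(x)\quad\text{subject to}\quad x\in C,\quad f_i(x)\le0\ \ (1\le i\le p),\quad f_i(x)=0\ \ (p<i\le m),\tag{6}$$

where all $f_i$ are locally Lipschitz on $C$. They need not be defined outside $C$.

**Theorem 8** (Fritz John rule). *Let $C$ be a nonexpansive retract, and let $\bar x$ be a local solution of (6). Then there is $\lambda\in\mathbb R^{m+1}\setminus\{0\}$ with $\lambda_0,\dots,\lambda_p\ge0$ and $\lambda_if_i(\bar x)=0$ for $i\ge1$, such that*

$$0\in\sum_{i=0}^m\partial_C(\lambda_if_i)(\bar x).\tag{7}$$

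*Proof.* We use the classical penalization based on Ekeland's principle; compare [6]. Put $\mathbf f:=(f_0,\dots,f_m)$, and let $d_k$ be the Euclidean distance to

$$(-\infty,f_0(\bar x)-k^{-2}]\times(-\infty,0]^p\times\{0\}^{m-p}.$$

For a small $\rho>0$ independent of $k$, the function $d_k\circ\mathbf f$ is positive on $C\cap\mathbb B(\bar x,\rho)$. Its value at $\bar x$ is $k^{-2}$. So a $1/k$-Ekeland point $x_k$ issued from $\bar x$ satisfies $\|x_k-\bar x\|\le1/k$.

The function $d_k$ is differentiable at $\mathbf f(x_k)$, with a unit gradient $\lambda^k$. As $\mathbf f$ is Lipschitz, $0\in\hat\partial_C^{1/k}\langle\lambda^k,\mathbf f\rangle(x_k)$ for large $k$. Pass to a subsequence with $\lambda^k\to\lambda$. The form of $d_k$ gives the sign and complementarity conditions.

The Lipschitz constant of $\langle\lambda^k-\lambda,\mathbf f\rangle$ tends to zero. Hence $0\in\partial_C\langle\lambda,\mathbf f\rangle(\bar x)$, and Theorem 6(ii) gives (7). $\square$

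For any Lipschitz extension $\tilde f$ of $f|_C$, the classical sum rule [13] gives

$$\partial_Cf(\bar x)\subset\partial f_C(\bar x)\subset\partial\tilde f(\bar x)+N(\bar x,C).$$

So conditions of the form (7) imply their classical counterparts. They can be strictly stronger.

**Example 1.** In the Euclidean plane let $C=\mathbb R\times\mathbb R_+$, $f_1(x)=x_2$ and $f_2(x)=\min\{x_2,3x_2-2|x_1|\}$. For small $\varepsilon$, the function $(f_2)_C$ has no $\varepsilon$-subgradients on the rays $x_2=|x_1|$. Elsewhere $f_2$ is locally affine on $C$. Hence

$$\partial_Cf_1(0)=\{0\}\times[0,1],\qquad\partial_Cf_2(0)=\{(0,1)\}\cup\big(\{-2,2\}\times[0,3]\big).$$

The sum of these sets does not contain zero, so the origin is not a local minimizer of $f_1+f_2$ on $C$. The classical estimate does not detect this, since

$$0=(0,-1)+(0,1)\in\partial(f_1)_C(0)+\partial(f_2)_C(0).$$

In Hilbert spaces $\partial_Cf$ also has a primal description. Let $x\in C$ and $d\in X$. By [4, Theorem 3.1], there is a unique Lipschitz curve $p:[0,\infty)\to C$ with $p(0)=x$ and $p'\in d-N(p,C)$ almost everywhere. Its right derivative exists at every $t$ and is the element of least norm in $d-N(p(t),C)$. In particular its speed is at most $\|d\|$. Write $S_t^dx:=p(t)$.

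The next result extends Clarke's support function formula [6] to these curves. The direction $d$ need not be feasible.

**Theorem 9.** *Let $X$ be a Hilbert space and let $f$ be Lipschitz on $C$ around $\bar x\in C$. Then $\partial_Cf(\bar x)\ne\emptyset$, and for every $d\in X$,*

$$\max_{v\in\partial_Cf(\bar x)}\langle v,d\rangle=\limsup_{x\to\bar x,\ x\in C,\ t\downarrow0}\frac{f(S_t^dx)-f(x)}t.$$

*Consequently, $0\notin\operatorname{cl}\operatorname{co}\partial_Cf(\bar x)$ if and only if the right-hand side is negative for some $d$.*

*Proof.* Denote the right-hand side by $\alpha$; it is finite. Let $v\in\hat\partial_C^\varepsilon f(x)$. The right derivative of $S_t^dx$ at $t=0$ is $d-n$ with $n\in N(x,C)$, and $\langle v,n\rangle\le0$. Therefore

$$\liminf_{t\downarrow0}\frac{f(S_t^dx)-f(x)}t\ge\langle v,d\rangle-\varepsilon\|d\|.$$

Passing to the limit gives $\langle v,d\rangle\le\alpha$ for all $v\in\partial_Cf(\bar x)$.

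Conversely, let $\beta<\alpha$, and let $f$ be Lipschitz on $C\cap\mathbb B(\bar x,\rho)$. There are $x\in C$ arbitrarily near $\bar x$ and arbitrarily small $t>0$ such that $p(\tau):=S_\tau^dx$ satisfies $f(p(t))-\beta t>f(x)$. On $[0,t]\times(C\cap\mathbb B(\bar x,\rho))$, take a $1/k$-Ekeland point $(\tau_k,y_k)$, issued from $(0,x)$, of

$$(\tau,y)\mapsto f(y)+\tfrac k2\|y-p(\tau)\|^2-\beta\tau.$$

Then $\|y_k-p(\tau_k)\|\to0$ and $f(p(\tau_k))-\beta\tau_k\le f(x)+o(1)$. For large $k$ we thus have $\tau_k<t$ and

$$v_k:=k(p(\tau_k)-y_k)\in\hat\partial_C^{1/k}f(y_k).$$

Taking the right derivative in $\tau$ gives $\langle v_k,d-n_k\rangle\ge\beta-1/k$ with $n_k\in N(p(\tau_k),C)$. Since $y_k\in C$, we have $\langle v_k,n_k\rangle\ge0$. Hence $\langle v_k,d\rangle\ge\beta-1/k$.

Now let $\beta\uparrow\alpha$, $x\to\bar x$ and $t\downarrow0$, choosing $k$ large at each stage. The resulting vectors are bounded by Proposition 2(iii). A weak subsequential limit $v\in\partial_Cf(\bar x)$ satisfies $\langle v,d\rangle\ge\alpha$. The last assertion follows by separation. $\square$

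## 6 The Sets that Admit an Exact Calculus

We now show that the retraction hypothesis is necessary, not only for $\partial_C$ but for every construction with the same basic properties.

**Definition 4.** An *exact subdifferential on $C$* assigns a set $\partial^\flat f(x)\subset X^*$ to each locally Lipschitz $f:C\to\mathbb R$ and each $x\in C$, so that:

- **(S1)** $\partial^\flat a(x)\subset a+N(x,C)$ for every $a\in X^*$;
- **(S2)** $\|v\|\le\operatorname{lip}_Cf(x)$ for every $v\in\partial^\flat f(x)$;
- **(S3)** $0\in\partial^\flat f(x)$ whenever $x$ is a local minimizer of $f$ on $C$;
- **(S4)** $\partial^\flat(f_1+f_2)(x)\subset\partial^\flat f_1(x)+\partial^\flat f_2(x)$.

It is *robust* if $x_j\to x$, $v_j\in\partial^\flat f(x_j)$ and $v_j\rightharpoonup v$ imply $v\in\partial^\flat f(x)$.

By Proposition 2, $\partial_C$ is always robust and satisfies (S1)–(S3). The following proposition builds a global retraction from a condition on tangent cones. It does not require $C$ to have interior points.

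**Proposition 10.** *Suppose that*

$$\operatorname{co}K_C(x)\cap N(x,C)=\{0\}\qquad\forall x\in C.\tag{8}$$

*Then $C$ is a nonexpansive retract.*

*Proof.* Fix $c_0\in C$, and let $A\subset X$ be a finite set containing $c_0$. We first find a nonexpansive map $r:A\to C$ that fixes $A\cap C$. We may assume $A\not\subset C$.

Let $E$ be the convex set of all maps $r:A\to C$ fixing $A\cap C$, and let $P$ be the set of two-point subsets of $A$. Put

$$W:=\Big\{\big(\|r(a)-r(b)\|^2-\|a-b\|^2\big)_{\{a,b\}\in P}\ \Big|\ r\in E\Big\}+\mathbb R_+^P.$$

This set is convex, and its coordinates are bounded below. It is also closed. Indeed, along a convergent sequence in $W$, the coordinates indexed by $\{a,c_0\}$ bound the points $r(a)$. We can then take weak limits and use weak lower semicontinuity of the norm.

Suppose that the required map does not exist. Then $0\notin W$, so there is $\lambda\in\mathbb R_+^P$ with $\inf_W\langle\lambda,\cdot\rangle>0$. Since the coordinates of $W$ are bounded below, we may increase $\lambda$ slightly and assume that all $\lambda_{ab}>0$. Define

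$$\Phi(r):=\frac12\sum_{\{a,b\}\in P}\lambda_{ab}\|r(a)-r(b)\|^2\qquad\text{for }r:A\to X.$$

By the choice of $\lambda$, we have $\Phi(r)>\Phi(\mathrm{id}_A)$ for all $r\in E$.

The function $\Phi$ is convex and differentiable. It is coercive on $E$, because $r(c_0)=c_0$ and $\lambda_{ac_0}>0$. So it attains its minimum over $E$ at some $r$. For $a\in A\setminus C$, optimality in the variable $r(a)$ gives

$$n_a:=\sum_{b\ne a}\lambda_{ab}J\big(r(b)-r(a)\big)\in N(r(a),C).$$

Every summand lies in $K_C(r(a))$, so $n_a=0$ by (8). But $-n_a$ is the partial derivative of $\Phi$ in the variable $r(a)$. By convexity, $r$ therefore minimizes $\Phi$ among all maps $A\to X$ that fix $A\cap C$. In particular $\Phi(r)\le\Phi(\mathrm{id}_A)$, a contradiction.

To pass from finite sets to $X$, consider

$$\prod_{a\in X}\big(C\cap\mathbb B(c_0,\|a-c_0\|)\big),$$

which is compact in the product of the weak topologies. For each finite $A\ni c_0$, the elements that are nonexpansive on $A$ and fix $A\cap C$ form a closed subset. It is nonempty, since the map found above can be extended by the value $c_0$. These subsets have the finite intersection property. Any common element is a nonexpansive retraction onto $C$. $\square$

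**Theorem 11** (Main theorem). *Let $C$ be a nonempty closed convex subset of a reflexive Banach space with an admissible norm. The following statements are equivalent:*

(i) *$C$ is a nonexpansive retract.*

(ii) *The sum rule (1) holds at every $x\in C$ for all locally Lipschitz $f_1,f_2:C\to\mathbb R$.*

(iii) *The conclusion of Theorem 8 holds at every local solution of every problem (6) on $C$.*

(iv) *There is an exact subdifferential on $C$.*

(v) *Condition (8) holds.*

*In this case $\partial_C$ is the smallest robust exact subdifferential on $C$.*

*Proof.* Theorems 6 and 8 give (i)$\Rightarrow$(ii) and (i)$\Rightarrow$(iii). Proposition 2 gives (ii)$\Rightarrow$(iv), and Proposition 10 gives (v)$\Rightarrow$(i).

For the remaining implications, we first show that (S1) and (S2) alone force

$$\partial^\flat(-w)(x)\subset\{-w\}\qquad\forall w\in K_C(x).\tag{9}$$

Write $w=Jt$ with $t\in T(x,C)$, and let $v\in\partial^\flat(-w)(x)$. By (S1), $-v=w-n$ with $n\in N(x,C)$, so $\langle-v,t\rangle\ge\|t\|^2$. By (S2), $\|v\|\le\|w\|=\|t\|$. Now (2) gives $-v=w$. In particular, (9) holds for $\partial_C$ on every $C$.

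(iv)$\Rightarrow$(v). Let $n=w_0+\dots+w_m\in N(x,C)$ with $w_i\in K_C(x)$. The linear function $-n$ attains its minimum on $C$ at $x$. By (S3), (S4) and (9),

$$0\in\partial^\flat(-n)(x)\subset\sum_i\partial^\flat(-w_i)(x)\subset\{-n\}.$$

Hence $n=0$.

(iii)$\Rightarrow$(v). Suppose that such a vector $n$ is nonzero. By Carathéodory's theorem for cones, we may choose $w_0,\dots,w_m$ linearly independent. Put $f_i:=-\langle w_i,\cdot-x\rangle$. Then $\sum_if_i\ge0$ on $C$. So $x$ minimizes $f_0$ on $C$ subject to $f_1,\dots,f_m\le0$. By (7) and (9), $\sum_i\lambda_iw_i=0$ for some nonzero $\lambda\ge0$. This contradicts linear independence.

It remains to prove minimality. Under (i), $\partial_C$ is a robust exact subdifferential. Let $\partial^\flat$ be another one, let $f$ be locally Lipschitz on $C$, and let $v\in\hat\partial_C^\varepsilon f(x)$. For $\varepsilon'>\varepsilon$, the function

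$$f-\langle v,\cdot\rangle+\varepsilon'\|\cdot-x\|$$

has a local minimum on $C$ at $x$. By (S2)–(S4) and (9), some $v'\in\partial^\flat f(x)$ satisfies $\|v'-v\|\le\varepsilon'$. Apply this along the sequences in Definition 2, with $\varepsilon'\to0$. Robustness then gives $\partial_Cf(\bar x)\subset\partial^\flat f(\bar x)$ for every $\bar x\in C$. $\square$

**Remark 2.** The necessity proofs use only affine functions. Thus, if $C$ is not a nonexpansive retract, (1) already fails for two continuous linear functions. For linear $a$ we have $D_C^*a(x,a(x))(1)=\partial_Ca(x)$, by the definitions and the estimate in the proof of Corollary 7. So the retraction hypothesis in Theorem 5 is necessary as well.

To identify the spaces in which all closed convex sets have an exact calculus, we recall three classical results.

- Every nonempty closed convex subset of a real normed plane is a nonexpansive retract (Karlovitz [10]).
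- A real Banach space of dimension at least three is a Hilbert space if every two-dimensional subspace is the range of a linear projection of norm one (Kakutani [9]).
- A Banach space in which every closed subspace is complemented is isomorphic to a Hilbert space (Lindenstrauss and Tzafriri [11]).

**Corollary 12.** *Let $X$ be reflexive with an admissible norm.*

(i) *The statements of Theorem 11 hold for every nonempty closed convex $C\subset X$ if and only if $\dim X\le2$ or the norm comes from an inner product.*

(ii) *If $X$ is not isomorphic to a Hilbert space, it has a closed subspace on which (1) fails for every equivalent admissible norm.*

*Proof.* We first show that a nonzero closed subspace $L$ satisfying (8) is the range of a projection of norm one. Here $K_L(0)=J(L)$ is a symmetric cone, so $V:=\operatorname{co}J(L)$ is a linear subspace. Condition (8) says that $V\cap L^\perp=\{0\}$. Thus restriction to $L$ is injective on $V$.

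On the other hand, $t\mapsto(Jt)|_L$ is the duality mapping of $L$. So restriction maps $J(L)$ onto $L^*$ and preserves norms on $J(L)$. It follows that $V=J(L)$. The inverse of the restriction is therefore a linear isometric extension operator $L^*\to X^*$. Its adjoint is a projection of norm one from $X$ onto $L$.

Necessity in (i) now follows from Kakutani's theorem. Sufficiency follows from the metric projection and from Karlovitz's theorem. For (ii), take an uncomplemented closed subspace. It remains uncomplemented under every equivalent norm. $\square$

**Example 2.** Let $1<p<\infty$.

(i) In $L^p$, the positive cone and all nonempty order intervals are nonexpansive retracts, by pointwise truncation. Theorems 5, 6 and 8 therefore apply to pointwise bound constraints, even when these sets have empty interior.

(ii) In $\ell_p^3$ we have $Jx=\|x\|^{2-p}\big(|x_i|^{p-1}\operatorname{sgn}x_i\big)_i$ for $x\ne0$. Let $t_1,t_2,t_3$ be the three permutations of $(2,-1,-1)$. Then

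$$Jt_1+Jt_2+Jt_3=\|t_1\|^{2-p}(2^{p-1}-2)\,(1,1,1).$$

Let $C$ be the half-space $\{x_1+x_2+x_3\le1\}$, the probability simplex, or the unit ball. At the boundary point $x$ with equal positive coordinates, we have $\pm t_i\in T(x,C)$ and $(1,1,1)\in N(x,C)$. For $p\ne2$, one choice of sign violates (8). None of these three sets then carries an exact subdifferential.

## Conclusion

For closed convex sets in reflexive spaces with Fréchet smooth norm, the normal cone term can be dropped from the sum rule and from the Fritz John rule precisely on nonexpansive retracts. On these sets $\partial_C$ is the smallest robust exact subdifferential, and on the other closed convex sets no exact subdifferential exists. The chain rule needs no such geometric restriction. We have not treated nonconvex sets, nonsmooth norms, or subdifferentials that satisfy (S2) only up to a constant factor.
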